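# A MINIMAX THEORY OF EXTRAPOLATION FOR TUNING CURVES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A short hyperparameter search is often used to predict what a longer one would find. The noisy quadratic theory of random search bases such predictions on two assumptions: the mean score is smooth in the hyperparameters, and seed noise is normal with constant variance. Its fitted curves continue forever, but the noisy quadratic is only a limiting form. How far do the assumptions themselves let us see? We answer this question exactly. Let $m=\log n/\log\log n$. If the mean score has $r\ge3$ bounded derivatives, then $n$ scores determine the distribution of the best of $k$ runs if and only if $\log k=o(m^{r+2})$. When the noise level is known, the condition becomes $\log k=o(m^{2r})$. Without noise, it is only $k=o(n)$. We also find the minimax error for the tuning curve. It is $n^{-1/2+o(1)}$ at every polynomial budget, and then passes through three further regimes. A single confidence band attains all of these rates.

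# 1 INTRODUCTION

The *tuning curve* gives the median of the best score after $k$ iterations of random search. Distribution-free confidence bands built from $n$ iterations become uninformative once $k$ is comparable to $n$. To see further, one has to assume something.

*An Asymptotic Theory of Random Search for Hyperparameters in Deep Learning* (henceforth ATRS) proposes what to assume. From smoothness and additive normal noise, it derives a four-parameter approximation to the tail of the scores, the *noisy quadratic*. It then extrapolates by treating that approximation as exact above a threshold.

This leaves a question open. Many smooth problems produce nearly the same scores, and their tuning curves eventually separate. The budget at which they do so limits every method that works from the scores. We call it the *horizon*.

We locate the horizon and find the best possible error on both sides of it (§2). The horizon exceeds every power of $n$. Its exponent depends on smoothness but not on the number of hyperparameters, and the seed noise is what makes it so distant. The analysis also yields confidence bands and optimal rates for the noisy quadratic's parameters (§3). Complete proofs are in §A.

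---

**The Horizon of Random Search**

Suppose the mean score is three times differentiable, as in ATRS. Then $n$ scores can forecast the best of $k$ runs exactly when:

**No noise.** $\quad k=o(n)$

**Noise of unknown size.** $\quad \log k=o\big((\log n/\log\log n)^5\big)$

**Noise of known size.** $\quad \log k=o\big((\log n/\log\log n)^6\big)$

---

# 2 A MINIMAX THEORY OF EXTRAPOLATION

## 2.1 FORMALIZING EXTRAPOLATION

Fix integers $d\ge1$ and $r\ge3$, and a constant $K$ that is sufficiently large in terms of $d$ and $r$. A *tuning problem* has a dimension $\gamma\in\{1,\dots,d\}$, a search density $p$ and mean score $g$ on $[-\pi,\pi]^\gamma$, and a noise level $\sigma$. One iteration of search returns

$$Y=g(X)+\sigma Z,\qquad X\sim p,\quad Z\sim\mathcal N(0,1)\ \text{independent}.$$

Hyperparameters that do not affect $g$ are integrated out, so $\gamma$ is their effective number. Let $\mathcal P$ be the class of problems satisfying three conditions.

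1. **Smoothness.** The derivatives of $g$ of orders $0,\dots,r$, and those of $p$ of orders $0,\dots,r-2$, are continuous and bounded by $K$.
2. **A nondegenerate optimum.** Some $x_*$ at distance at least $1/K$ from the boundary has $p(x_*)\ge1/K$ and $g(x)\le g(x_*)-\|x-x_*\|^2/K$ for all $x$. We write $\beta=g(x_*)$.
3. **Noise.** $1/K\le\sigma\le K$.

For $r=3$, these are uniform versions of the hypotheses in §E of ATRS, except that $p$ is continuously differentiable rather than just continuous. All of $\gamma,g,p,\sigma$ are unknown. When we say $\sigma$ is *known*, we restrict $\mathcal P$ to one fixed value of it.

Like the estimators in ATRS, ours see only the scores $Y_1,\dots,Y_n$. If $F$ is their CDF, the best of $k$ runs has CDF $F^k$, and its median is the tuning curve $\tau(k)$. A sequence of budgets $k=k_n\ge2$ is *forecastable* if some estimator $\hat F_k$ satisfies

$$\sup_{\mathcal P}\ \mathbb E\|\hat F_k-F^k\|_\infty\to0 .$$

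The minimax error for the tuning curve is

$$R_n(k):=\inf_{\hat\tau}\ \sup_{\mathcal P}\ \mathbb E|\hat\tau-\tau(k)| .$$

Throughout, $m:=\log n/\log\log n$. The constants $c,C$, and those implicit in $\asymp$ and $O(\cdot)$, depend only on $(d,r,K)$.

## 2.2 THE DETERMINISTIC CASE

Smoothness alone does not permit extrapolation over this class.

**Proposition 1.** *Replace condition 3 by $\sigma=0$. Then $k$ is forecastable if and only if $k=o(n)$.*

The obstruction is classical in endpoint estimation (see Hall, 1982). With one hyperparameter, $n$ runs locate the best score to within $n^{-2}$. The best of $n$ runs fluctuates on that same scale.

## 2.3 THE STOCHASTIC CASE

With noise, the horizon is much further away.

**Theorem 2 (The horizon).** *The budgets $k$ are forecastable if and only if $\log k=o(m^{r+2})$. When $\sigma$ is known, they are forecastable if and only if $\log k=o(m^{2r})$.*

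**Theorem 3 (The error of extrapolation).** *As $n\to\infty$, the minimax error is as follows.*

| | Budget | $R_n(k)$ |
|---|---|---|
| (a) | $\log k\le(\log n)^{1+o(1)}$ | $n^{-1/2+o(1)}$ |
| (b) | $\log k=(\log n)^{v+o(1)}$, $\ 1<v\le2$ | $n^{-(1-v/2)+o(1)}$ |
| (c) | $m^2\le\log k\le m^4$ | $\exp\big(-\Theta(m^2/\sqrt{\log k}+\log m)\big)$ |
| (d) | $\log k\ge m^4$ | $\Theta\big(m^{-(r+2)}\sqrt{\log k}\big)$ |

*When $\sigma$ is known, (a)–(c) are unchanged and (d) becomes $\Theta(m^{-r})$. The upper bounds in (a) and (b) still hold if conditions 1 and 2 are replaced by $|g|\le K$.*

For example, $\tau(n^{100})$ can be estimated at nearly the parametric rate, with no parametric assumption on $g$.

The exponents have a simple informal explanation. Through normal noise, $n$ scores reveal about $m$ moments of $g(X)$. Polynomials of degree $m$ resolve distances of order $m^{-2}$ at the end of an interval, and $\beta$ lies at the end of the range of $g$. Mean scores within $m^{-2}$ of $\beta$ come from hyperparameters within about $1/m$ of $x_*$. On that scale, the Taylor remainder of $g$ changes probabilities by a relative amount $m^{2-r}$, and any smaller effect can hide behind it.

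Raising $\beta$ by $\delta$ has a relative effect of order $\delta m^2$. Adding variance $s^2$ has an effect of order $s^2m^4$. So $\delta\approx m^{-r}$ and $s^2\approx m^{-r-2}$ are undetectable.

Finally, the best of $k$ runs lies near $y=\sigma\sqrt{2\log k}$. There, these two changes move the log tail probability by about $y\delta$ and $y^2s^2$. Setting each equal to one gives the two horizons.

# 3 APPLYING THE THEORY

**Estimating the Tuning Curve.** One estimator attains every upper bound in Theorems 2 and 3. Choose a problem in the class whose CDF is nearly closest to the empirical CDF $\hat F$ in the sup norm. Then report that problem's $F^k$ and $\tau(k)$.

**Constructing Confidence Bands.** Fix $\alpha<1/2$. Keep every problem with $\|F-\hat F\|_\infty\le\sqrt{\log(2/\alpha)/(2n)}$, and report the range of their tuning curves. This is a consonance region (Easterling, 1976), as in ATRS, with $\mathcal P$ in place of the parametric family.

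By the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality, $\mathbb P(\|\hat F-F\|_\infty>t)\le2e^{-2nt^2}$ (Massart, 1990). The band therefore covers the whole curve with probability at least $1-\alpha$, for every $n$. Its width obeys the rates in Theorem 3, and no band valid over $\mathcal P$ improves on them in worst-case expected width.

**Estimating the Parameters.** Let $\omega=\lim_{u\downarrow0}u^{-\gamma/2}\,\mathbb P(\beta-g(X)\le u)$ be the concentration parameter of ATRS.

**Corollary 4.** *Over $\mathcal P$, the minimax absolute errors for $\omega$, $\beta$ and $\sigma^2$ have orders $m^{-(r-2)}$, $m^{-r}$ and $m^{-(r+2)}$. The dimension $\gamma$ can be recovered with probability tending to one.*

**Measuring the Noise.** Retraining one configuration $n$ times determines $\sigma^2$ to within $n^{-1/3}$ with high probability. By Proposition A.5, this precision is enough to reach the larger horizon in Theorem 2.

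**Limitations.** The results are asymptotic with $K$ fixed, and they do not cover $\sigma\to0$. The constants may be large, and we make no claim about computation or small samples. The lower bounds concern methods that use only the scores. We also assume exactly normal noise at every configuration, although ATRS finds that the worst configurations depart from it. The enormous budgets above measure how much that assumption implies.

# 4 RELATED WORK

Dodge et al. (2019) introduced tuning curves, and Lourie et al. (2024) gave distribution-free bands for them. ATRS and Lourie et al. (2025) extrapolate within the noisy quadratic family. For best-of-$k$ sampling from language models, Li et al. (2026) obtain error of order $\sqrt{\log k/n}$ at large $k$, assuming the density is exactly normal above a fixed quantile. Theorem 3 shows how far nearly parametric accuracy survives without a finite-dimensional tail model.

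Estimating $\beta$ is a noisy endpoint problem. With known $\sigma$, Goldenshluger & Tsybakov (2004) and Brunel et al. (2021) debias the sample maximum and obtain error of about $(\log n)^{-1/2}$, under assumptions only on the tail. Leng et al. (2019) treat unknown $\sigma$. Error $(\log n)^{-1/2}$ is already as large as the fluctuations of the best of $n$ runs, so reaching the horizon needs a different method. Estimators that also use the hyperparameters can find $\beta$ at polynomial rates (Akhavan et al., 2024).

Several of our tools are established. The reduction to pairs of nearby problems follows Donoho & Liu (1991). Polynomial approximation and moment matching under normal noise come from Lepski et al. (1999), Cai & Low (2011) and Wu & Yang (2020), and Propositions A.3 and A.8 adapt their arguments. The scale $m$ also governs uncoupled regression (Rigollet & Weed, 2019). Proposition A.6 is in the spirit of stable analytic extrapolation (Demanet & Townsend, 2019; Batenkov et al., 2019). Jackson's kernel, and the finer resolution of polynomials near an endpoint, are classical.

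To our knowledge, the horizons and rates are new. They rest on separating $\beta$ from $\sigma$ at the optimal scale (Proposition A.4), and on smooth problems that hide a change in either one (§A.3).

# 5 CONCLUSION

Smoothness and normal seed noise support extrapolation far beyond the observed search, up to a sharp limit. At polynomial budgets, the noise assumption and a bounded mean already give nearly parametric accuracy. Smoothness sets the rate once $\log k$ reaches $m^4$. Forecasting fails when $\log k$ reaches $m^{r+2}$, where the remaining uncertainty about the noise level starts to matter. Measuring that level separately moves the limit to $m^{2r}$.

# REFERENCES

- Akhavan, Gogolashvili & Tsybakov (2024). Estimating the minimizer and the minimum value of a regression function under passive design. arXiv:2211.16457.
- Anonymous. An asymptotic theory of random search for hyperparameters in deep learning. Manuscript.
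- Batenkov, Demanet & Mhaskar (2019). Stable soft extrapolation of entire functions. arXiv:1806.09749.
- Brunel, Klusowski & Yang (2021). Estimation of convex supports from noisy measurements. arXiv:1804.09879.
- Cai & Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*
- Demanet & Townsend (2019). Stable extrapolation of analytic functions. *Found. Comput. Math.*
- Dodge, Gururangan, Card, Schwartz & Smith (2019). Show your work. *EMNLP.*
- Donoho & Liu (1991). Geometrizing rates of convergence, II. *Ann. Statist.*
- Easterling (1976). Goodness of fit and parameter estimation. *Technometrics.*
- Goldenshluger & Tsybakov (2004). Estimating the endpoint of a distribution in the presence of additive observation errors. *Statist. Probab. Lett.*
- Hall (1982). On estimating the endpoint of a distribution. *Ann. Statist.*
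- Leng, Peng, Wang & Zhou (2019). Endpoint estimation for observations with normal measurement errors. *Extremes.*
- Lepski, Nemirovski & Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields.*
- Li, Qian & Mou (2026). Predicting and improving test-time scaling laws via reward tail-guided search. arXiv:2602.01485.
- Lourie, Cho & He (2024). Show your work with confidence. *NAACL.*
- Lourie, He & Cho (2025). Hyperparameter loss surfaces are simple near their optima. arXiv:2510.02721.
- Massart (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*
- Rigollet & Weed (2019). Uncoupled isotonic regression via minimum Wasserstein deconvolution. *Inf. Inference.*
- Trefethen (2013). *Approximation Theory and Approximation Practice.* SIAM.
- Wu & Yang (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.*

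# A PROOFS & THEOREMS

We take $n$ large throughout, and a tilde marks quantities belonging to a second problem. All lower bounds use Le Cam's inequality: if the laws of the sample under two problems are at total variation distance $t$, every estimator has worst-case risk at least $(1-t)/2$ times the distance between the two targets.

## A.1 THE DETERMINISTIC CASE

*Proof of Proposition 1.* Suppose $k=o(n)$, and use $\hat F^k$. By the quantile transform, it suffices to treat uniform scores. Fix $u\in(0,1)$ and let $y=u^{1/k}$. Then

$$\mathbb E|\hat F(y)^k-u|\le k\sqrt{(1-y)/n}\le\sqrt{k\log(1/u)/n}\to0.$$

Monotonicity and a finite grid of values of $u$ give uniform convergence.

Conversely, suppose $k/n$ stays bounded away from zero along a subsequence. Take $\gamma=1$, uniform $p$, $g=\cos$, and $\tilde g=\cos+(\eta/n)^2$. An arcsine law and its shift by $\delta$ are at total variation distance $O(\sqrt\delta)$. For a small constant $\eta$, the samples are therefore at distance at most $1/2$. However, $F(1)^k=1$, while $\tilde F(1)^k\le(1-c\eta/n)^k$ stays away from 1. $\square$

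## A.2 THE STOCHASTIC CASE: UPPER BOUNDS

Write $G=g(X)$ and $D=\beta-G\in[0,2K]$, and let $H$ be the CDF of $D$. Let $\phi$ and $\bar\Phi$ be the standard normal density and survival function. Put

$$S=1-F,\qquad a=\frac\gamma2,\qquad\kappa=\frac{r-2}2,\qquad\Psi(x)=\bar\Phi\Big(\frac{y-x}\sigma\Big),$$

so that $S(y)=\mathbb E\Psi(G)$. We use two groups of standard facts.

**(N)** The hazard $h=\phi/\bar\Phi$ is increasing, and $z\le h(z)\le1+z_+$. Also $|\bar\Phi(z+\mathrm iw)|\le e^{w^2/2}\bar\Phi(z)$ for real $z,w$, by integrating $\phi$ along a horizontal ray.

**(B)** Let $E_\lambda$ be the filled ellipse with foci $\pm1$ and semi-axes $\cosh\lambda$, $\sinh\lambda$. It contains every point within $\cosh\lambda-1$ of $[-1,1]$. A polynomial of degree $j$ bounded by 1 on $[-1,1]$ is bounded by $e^{j\lambda}$ on $E_\lambda$. An entire function bounded by $A$ on $E_\lambda$ has a Chebyshev expansion $\sum_jc_j\mathcal T_j$ with $|c_j|\le2Ae^{-j\lambda}$ (Trefethen, 2013, Ch. 8).

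First, we convert errors in tuning curves into ratios of tails.

**Proposition A.1.** *For $k\ge2$, we have $\tau(k)\ge-K$ and $\tau(k)=\sigma\sqrt{2\log k}+O(1)$. For any two problems,*

$$|\tau(k)-\tilde\tau(k)|\asymp\frac1{\sqrt{\log k}}\Big|\log\frac{\tilde S(y)}{S(y)}\Big|\qquad\text{at }y=\tau(k).$$

*Proof.* Since $|G|\le K$, the median $\tau(k)$ is within $K$ of $\sigma\Phi^{-1}(2^{-1/k})\ge0$. This gives the first two claims. The hazard $-(\log\tilde S)'(y)$ is a weighted average of $h((y-x)/\tilde\sigma)/\tilde\sigma$ over $|x|\le K$. It is therefore $\asymp1+y_+$ for $y\ge-K$, and so $\asymp\sqrt{\log k}$ between the two medians. Apply the mean value theorem, using $S(\tau(k))=\tilde S(\tilde\tau(k))$. $\square$

Next, we refine the limit theorem of ATRS to higher order.

**Proposition A.2.** *There are coefficients with $|\omega_j|\le C$ and $\omega_0=\omega\ge c$ such that, for all $u\ge0$,*

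$$H(u)=\sum_{0\le j<\kappa}\omega_ju^{a+j}+O(u^{a+\kappa}).$$

*Proof.* For a unit vector $e$ and $|\rho|\le1/K$, write $\beta-g(x_*+\rho e)=\rho^2Q(\rho,e)$, where

$$Q(\rho,e)=-\int_0^1(1-v)\,e^T\nabla^2g(x_*+v\rho e)\,e\,dv\ \ge\ 1/K.$$

This function has bounded $C^{r-2}$ norm in $\rho$. Hence $w=\rho\sqrt{Q(\rho,e)}$ has an inverse $\rho(w,e)$ on $|w|\le c$, also with bounded $C^{r-2}$ norm. Let $b(w,e)=Q(\rho(w,e),e)^{-1/2}$, so that $\rho(w,e)=w\,b(w,e)$.

By condition 2, the event $D\le w^2$ forces $\|X-x_*\|\le\sqrt K w$. For small $w>0$, polar coordinates thus give $H(w^2)=w^\gamma A(w)$, where

$$A(w)=\int_{\mathbb S^{\gamma-1}}b(w,e)^\gamma\int_0^1p\big(x_*+v\rho(w,e)e\big)v^{\gamma-1}\,dv\,de .$$

The function $A$ has bounded $C^{r-2}$ norm, and $A(0)\ge c$. It is even, because $\rho(-w,-e)=-\rho(w,e)$. Taylor's theorem proves the claim for $u\le c$. For larger $u$, the remainder absorbs every term. $\square$

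In particular, $H(u)\le Cu^a$ for all $u$, and $H(u)\ge cu^a$ for $u\le1$.

Call two problems *confusable* if $\|F-\tilde F\|_\infty\le\epsilon:=(\log n)/\sqrt n$. Label them so that $\sigma\le\tilde\sigma$, and put

$$s^2=\tilde\sigma^2-\sigma^2,\qquad W=\tilde G+sZ .$$

Then $F$ and $\tilde F$ arise by adding independent $\mathcal N(0,\sigma^2)$ noise to $G$ and $W$.

**Proposition A.3.** *There is a constant $C_1$ with the following property. Let $P$ be a polynomial of degree at most $j\le\log n$, bounded by 1 on an interval of length $2K$ inside $[-3K,K]$. For confusable problems,*

$$|\mathbb EP(G)-\mathbb EP(W)|\le\epsilon\,(C_1\sqrt{\log n})^j .$$

*Proof.* By (B) and Cauchy's estimates, the absolute coefficients of $P$ sum to at most $C^j$. It thus suffices to treat $x^l$ for $1\le l\le j$.

The Hermite polynomial $P_l(y)=\mathbb E(y+\mathrm i\sigma Z)^l$ satisfies $\mathbb EP_l(x+\sigma Z)=x^l$ and $|P_l'(y)|\le l(|y|+\sigma\sqrt l)^{l-1}$. Integration by parts gives

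$$|\mathbb EG^l-\mathbb EW^l|\le\int|P_l'|\,|F-\tilde F| .$$

Let $L$ be a large constant times $\sqrt{\log n}$. The range $|y|\le L$ contributes at most $\epsilon\, l(2L)^l$. Outside it, $|F-\tilde F|\le e^{-cy^2}$, while

$$|P_l'(y)|\le l(2L)^le^{l|y|/L}\le l(2L)^le^{cy^2/2}.$$

So the outer range obeys the same bound. $\square$

The next result is the main step.

**Proposition A.4.** *Confusable problems have $\gamma=\tilde\gamma$, and*

$$|\beta-\tilde\beta|\le Cm^{-r},\qquad s^2\le Cm^{-r-2},\qquad|\omega_j-\tilde\omega_j|\le Cm^{2j-2\kappa}.$$

*Proof.* **Step 1: a qualitative bound.** Take any sequence of confusable pairs with $n\to\infty$. Along a subsequence, the dimensions are constant, and the best scores, noise levels and laws of $D,\tilde D$ converge. The two limits have the same score distribution. Each retains $H(u)\asymp u^a$ near zero, so

$$\log\mathbb Ee^{tY}=\sigma^2t^2/2+\beta t-a\log t+O(1)\qquad(t\to\infty).$$

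The limits therefore share $\sigma$, $\beta$ and $a$. It follows that $\gamma=\tilde\gamma$ for large $n$, and that $|\beta-\tilde\beta|+s\to0$ uniformly over confusable pairs.

**Step 2: a localized polynomial.** Let $B=2K$ and $q=d+2r+3$. For an integer $M\ge1$, put $N=BM^2$ and define Jackson's kernel

$$J(u)=\left(\frac{B\,[1-\mathcal T_M(1-2u/N)]}{2u}\right)^q .$$

This polynomial has degree $q(M-1)$. At $u=N\sin^2\theta$ it equals $\big(\sin(M\theta)/(M\sin\theta)\big)^{2q}$. Thus $J\ge0$ on $[0,N]$, and $J\ge(2/\pi)^{2q}$ on $[0,B]$. Moreover,

$$|J(u+z)|\le C(1+u)^{-q}e^{C\sqrt{|z|}}\qquad(u\in[0,N],\ z\in\mathbb C).\tag{1}$$

To see this, note that (B) bounds the Chebyshev factor by $e^{C\sqrt{|z|}}$. If $|u+z|\ge1$, use $1+u\le(1+|u+z|)(1+|z|)$. If $|u+z|<1$, the maximum principle bounds $J$ on the unit disc, and $1+u\le2+|z|$.

**Step 3: comparison at scale $M^{-2}$.** For a small constant $\eta$, suppose that

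$$M\le m/(2q),\qquad M^2(|\beta-\tilde\beta|+s)\le\eta.\tag{2}$$

Put $U=M^2D$, $\tilde U=M^2\tilde D$ and $\zeta=M^2(\beta-\tilde\beta-sZ)$. Then $U=M^2(\beta-G)$ and $\tilde U+\zeta=M^2(\beta-W)$. With $\mu_l=\mathbb E\zeta^l$, collect the differences between the problems in one polynomial:

$$V(u)=\tilde\omega_0\Big(\frac a2\mu_2-\mu_1u\Big)+\sum_{0\le j<\kappa}\frac{\tilde\omega_j-\omega_j}{(a+j+1)M^{2j}}\,u^{j+2}.$$

Let $\|V\|$ be its largest absolute coefficient. Our test function is

$$\varphi(u)=\int_u^N(v-u)\psi(v)\,dv,\qquad\text{where }\psi=VJ=\varphi''.$$

Since $\deg V\le r$, Equation 1 and Cauchy's estimate give

$$|\psi(u+z)|+|\psi'(u+z)|\le C\|V\|(1+u)^{-d-r-3}e^{C\sqrt{|z|}}.\tag{3}$$

By Fubini's theorem, $\mathbb E\varphi(U)=\int_0^N\psi(v)\int_0^vH(u/M^2)\,du\,dv$ and $\mathbb E\varphi'(U)=-\int_0^N\psi(v)H(v/M^2)\,dv$. Insert Proposition A.2, and bound the remainders with Equation 3:

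$$\begin{aligned}
M^{2a}\,\mathbb E[\varphi(\tilde U)-\varphi(U)]&=\sum_j\frac{\tilde\omega_j-\omega_j}{(a+j+1)M^{2j}}\int_0^N\psi\, v^{a+j+1}dv+O(\|V\|M^{-2\kappa}),\\
M^{2a}\,\mathbb E\varphi'(\tilde U)&=-\tilde\omega_0\int_0^N\psi\, v^a\,dv+O(\|V\|/M),\\
M^{2a}\,\mathbb E\varphi''(\tilde U)&=a\tilde\omega_0\int_0^N\psi\, v^{a-1}dv+O(\|V\|/M).
\end{aligned}$$

The last two lines use $\tilde H(u)=\tilde\omega_0u^a+O(u^{a+1/2})$. In the third, the remainder is integrated by parts.

Now expand $\varphi(\tilde U+\zeta)$ to second order in $\zeta$. The variable $\zeta$ is normal and independent of $\tilde U$, with $\mu_2\le\eta^2$. By Equation 3, the expected remainder is at most

$$C\|V\|\ \mathbb E(1+\tilde U)^{-d-r-3}\ \mathbb E\big[|\zeta|^3e^{C\sqrt{|\zeta|}}\big]\le C\|V\|M^{-2a}\mu_2^{3/2}.$$

Adding the terms, we obtain

$$M^{2a}\,\mathbb E[\varphi(\tilde U+\zeta)-\varphi(U)]=\int_0^NV^2J\,v^{a-1}dv+\|V\|\,O\Big(M^{-2\kappa}+\frac{|\mu_1|+\mu_2}M+\mu_2^{3/2}\Big).$$

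The integral is at least $c\|V\|^2$, by restriction to $[0,B]$ and equivalence of norms on polynomials of degree at most $r$.

For the left side, the polynomial $x\mapsto\varphi(M^2(\beta-x))$ has degree at most $qM\le m/2$. It is bounded by $C\|V\|$ on $[\beta-B,\beta]$. Proposition A.3 therefore bounds the left side by $\|V\|n^{-1/4+o(1)}\le\|V\|M^{-2\kappa}$.

Since $|\mu_1|+\mu_2\le C\|V\|$, we conclude that $\|V\|\le CM^{-2\kappa}+C(M^{-1}+\eta)\|V\|$. For small $\eta$ and large $M$, this gives

$$\|V\|\le CM^{-2\kappa}.\tag{4}$$

**Step 4: reaching scale $m^{-2}$.** Take the largest $M$ satisfying Equation 2. By Step 1, it tends to infinity uniformly. Equation 4 gives

$$M^2(|\beta-\tilde\beta|+s)\le2\sqrt{\mu_2}\le CM^{-\kappa}.$$

Hence $M+1$ also satisfies the second constraint in Equation 2, and so $M=\lfloor m/(2q)\rfloor$. The claims follow from Equation 4, since $|\beta-\tilde\beta|=|\mu_1|/M^2$ and $s^2\le\mu_2/M^4$. $\square$

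We now compare tails in two ways. The first suits distant budgets and the second suits nearer ones.

**Proposition A.5.** *For confusable problems and $y\ge2K$,*

$$\big|\log\big(\tilde S(y)/S(y)\big)\big|\le C\big(y^{-\kappa}+ym^{-r}+y^2s^2\big).$$

*Proof.* Let $t=(y-\beta)/\sigma^2\asymp y$. Conditioning on the noise gives

$$S(y)=\frac1\sigma\phi\Big(\frac{y-\beta}\sigma\Big)L,\qquad L=\int_0^\infty e^{-tu-u^2/(2\sigma^2)}H(u)\,du\asymp y^{-a-1}.$$

By Proposition A.4, the logarithms of the two prefactors differ by $O(ym^{-r}+y^2s^2)$. That proposition also gives $|t-\tilde t|\le C(m^{-r}+ys^2)$ and, with Proposition A.2, $|H(u)-\tilde H(u)|\le Cu^a(m^{-2}+u)^\kappa$. Thus

$$|L-\tilde L|\le C\int_0^\infty e^{-cyu}u^a\big[|t-\tilde t|u+s^2u^2+(m^{-2}+u)^\kappa\big]du\le CL\big(s^2+m^{-2\kappa}+y^{-\kappa}\big).$$

To finish, use $L\asymp\tilde L$ and $m^{-2\kappa}\le y^{-\kappa}+ym^{-r}$. $\square$

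**Proposition A.6.** *Let $M\sim m$ be the largest integer with $\epsilon(C_1\sqrt{\log n})^M\le1$. Put $\bar\beta=\max(\beta,\tilde\beta)$ and $\bar y=1+y_+$. For confusable problems, if $0<\lambda\le\frac12\log M$ and $se^\lambda\le c$, then*

$$|S(y)-\tilde S(y)|\le\frac{C\,\Psi(\bar\beta)}{1-e^{-\lambda}}\exp\Big(-M\lambda+C\big[\bar y(\cosh\lambda-1)+e^{2\lambda}+(\bar yse^\lambda)^2\big]\Big).$$

*Proof.* The left side is $|\mathbb E\Psi(G)-\mathbb E\Psi(W)|$. Expand $\Psi$ in Chebyshev polynomials on $I=[\bar\beta-2K,\bar\beta]$. By (N) and (B), for every $\lambda>0$ the coefficients satisfy

$$|c_j|\le2A(\lambda)e^{-j\lambda},\qquad A(\lambda)=\Psi(\bar\beta)\exp\big(C\bar y(\cosh\lambda-1)+Ce^{2\lambda}\big).$$

By Proposition A.3, the terms with $j\le M$ contribute at most

$$2A(\lambda)\,\epsilon\sum_{j\le M}\big(C_1\sqrt{\log n}\,e^{-\lambda}\big)^j\le4A(\lambda)e^{-M\lambda}.$$

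For the other terms, take a real $x$ at distance $\Delta$ from $I$, and define $\nu\ge0$ by $\cosh\nu=1+\Delta/K$. The $j$th polynomial is at most $e^{j\nu}$ in absolute value at $x$. Using the coefficient bound at $\lambda+\nu$, the terms with $j>M$ sum to at most $2A(\lambda+\nu)e^{-M\lambda}/(1-e^{-\lambda})$. Moreover,

$$\cosh(\lambda+\nu)-1\le2(\cosh\lambda-1)+Ce^\lambda\Delta,\qquad e^{2(\lambda+\nu)}\le Ce^{2\lambda}(1+\Delta^2).$$

At $x=G$ we have $\Delta=0$, and at $x=W$ we have $\Delta\le s|Z|$. Integrating over $Z$, which the condition $se^\lambda\le c$ permits, gives the bound. $\square$

*Proof of the upper bounds in Theorems 2 and 3 and Corollary 4.* Choose the fitted problem so that its distance from $\hat F$ is within $\epsilon/3$ of the minimum. Using a countable dense subset of the CDFs makes this choice measurable. By DKW, the fitted and true problems are confusable except with probability at most $1/n$.

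On the exceptional event, the error in $\tau(k)$ is $O(\sqrt{\log k})$, or $O(1)$ if $\sigma$ is known. The other losses are bounded. This event is negligible in every case, so it suffices to compare confusable problems. The same comparison bounds the width of the band in §3, since any two of its members are confusable.

Proposition A.4 now gives the upper bounds in Corollary 4. For Theorem 3, we apply Proposition A.1 at $y=\tau(k)$.

**Regimes (a) and (b).** The case $v=2$ is trivial, because $\sqrt{\log k}=n^{o(1)}$. Otherwise, take $M$ from Proposition A.6 and an even $l\in\{M-1,M\}$. Proposition A.3 gives

$$s^l(l-1)!!\le\mathbb EW^l\le2K^l,$$

so $s^2\le C/M$. Apply Proposition A.6 with $e^\lambda=c\min(\sqrt M,M/\bar y)$. The bracket there is $O(M)$, and $\Psi(\bar\beta)/S(y)\le e^{C\bar y}=e^{O(M)}$. Hence

$$|\tilde S(y)/S(y)-1|\le e^{-M\lambda+O(M)}.$$

Since $M\log M\sim\log n$, this is $n^{-1/2+o(1)}$ in (a) and $n^{-(1-v/2)+o(1)}$ in (b). We used only Propositions A.1, A.3 and A.6. With $\beta=\sup g$, these need only $|g|\le K$ and condition 3.

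**Regime (c).** Here $cm\le y\le Cm^2$. Proposition A.4 gives $ys\le C$ and $\Psi(\bar\beta)\le C\Psi(\beta)$. Also,

$$S(y)\ge H(1/y)\,\Psi(\beta-1/y)\ge cy^{-a}\Psi(\beta).$$

Taking $\lambda=cM/y$ with $c$ small in Proposition A.6 yields $|\tilde S/S-1|\le m^Ce^{-cm^2/y}$. Proposition A.5 also bounds this quantity by $Cm^{-1/2}$. A weighted geometric mean of the two bounds is at most $\exp(-c(m^2/y+\log m))$.

**Regime (d).** Here $y\ge cm^2$, so Proposition A.5 gives $|\tau(k)-\tilde\tau(k)|\le C(m^{-r}+ys^2)$. Use $s^2\le Cm^{-r-2}$, or $s=0$ when $\sigma$ is known.

**The horizon.** If $k\le n^{1/4}$, then $\|F^k-\tilde F^k\|_\infty\le k\epsilon\to0$. Otherwise, fix $u\in(0,1)$ and let $F(y)^k=u$. Then $y\asymp\sqrt{\log k}\to\infty$ and $kS(y)\to\log(1/u)$. Under either hypothesis of Theorem 2, Propositions A.4 and A.5 give $\tilde S(y)/S(y)\to1$. Thus $\tilde F(y)^k\to u$, uniformly over confusable pairs. Monotonicity and a finite grid of values of $u$ finish the proof. $\square$

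## A.3 THE STOCHASTIC CASE: LOWER BOUNDS

Fix any $\gamma\le d$ and let $p$ be uniform. Let $\sigma$ be the known noise level, or $\sigma=1$ if it is unknown. Our base problem has $g(x)=\sum_i\cos x_i$. From now on, set

$$M=\big\lceil\big(1+(\log\log n)^{-1/2}\big)m\big\rceil .$$

Then $M\sim m$, and $n(C/M)^M\to0$ for every constant $C$.

We perturb the base problem by warping its first coordinate. Given real $b_1,\dots,b_{2M}$, with $b_j=0$ for all other $j$, put

$$w(\theta)=2\sum_j\frac{b_j}j\sin j\theta,\qquad b_j^*=j^{r-1}b_j .$$

**Proposition A.7.** *Suppose $|\delta|\le1$ and*

$$\sum_jj^{r-2}|b_j|\le\tfrac14,\qquad\sum_j|b_j^*-b_{j-2}^*|\le1.\tag{5}$$

*Then $\theta+w(\theta)$ has an inverse $\vartheta$ on $[-\pi,\pi]$, and*

$$\tilde g(x)=\delta+\cos\vartheta(x_1)+\sum_{i\ge2}\cos x_i$$

*satisfies conditions 1 and 2, with $\tilde\beta=\beta+\delta$. The variable $\vartheta(X_1)$ has density $(1+2\sum_jb_j\cos j\theta)/(2\pi)$, so $\mathbb E\mathcal T_j(\cos\vartheta(X_1))=b_j$ for $j\ge1$.*

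*Proof.* The first inequality gives $|w^{(l)}|\le1/2$ for $1\le l\le r-1$. Hence $\vartheta$ exists, fixes $0$ and $\pm\pi$, and has $2/3\le\vartheta'\le2$. Its derivatives up to order $r-1$ are bounded. By the chain rule,

$$(\cos\vartheta)^{(r)}=\sin(\vartheta)\,w^{(r)}(\vartheta)\,(\vartheta')^{r+1}+O(1).$$

The second inequality controls the leading term:

$$|\sin\theta\;w^{(r)}(\theta)|\le\Big|(1-e^{2\mathrm i\theta})\sum_jb_j^*e^{\mathrm ij\theta}\Big|\le1 .$$

This proves condition 1. Condition 2 follows from $1-\cos\vartheta(x)\ge2\vartheta(x)^2/\pi^2\ge8x^2/(9\pi^2)$. These bounds depend only on $d$ and $r$, so they hold for sufficiently large $K$. The density follows by a change of variables. $\square$

**Proposition A.8.** *Suppose $s^2\le1/M$, and that $G+sZ$ and $\tilde G$ share all moments of order below $M$. Give the base problem noise variance $\sigma^2+s^2$, and the warped problem variance $\sigma^2$. Then the total variation distance between the laws of their $n$ scores tends to zero.*

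*Proof.* Let $f,\tilde f$ be the score densities, and let $\phi_\sigma$ be the $\mathcal N(0,\sigma^2)$ density. The $j$th moments of $G+sZ$ and $\tilde G$ differ by some $\Delta_j$ with $|\Delta_j|\le2(K+s\sqrt j)^j$. Expanding in Hermite polynomials,

$$\int\frac{(f-\tilde f)^2}{\phi_\sigma}=\sum_{j\ge M}\frac{\Delta_j^2}{\sigma^{2j}j!}\le\sum_{j\ge M}(C/M)^j=o(1/n).$$

Since $G+sZ$ is centered with bounded variance, Jensen's inequality gives $f\ge c\phi_\sigma$. The $\chi^2$ divergence for one score is therefore $o(1/n)$. $\square$

*Proof of the lower bounds in Theorems 2 and 3 and Corollary 4.* For regime (a), shift $g$ by $\sigma/\sqrt n$. This shifts $\tau(k)$ by the same amount, and the Kullback–Leibler divergence between the samples is at most $1/2$.

For the rest, we build three pairs that satisfy Proposition A.8. Let $\eta$ be a small constant and $\Theta=X_1$. Let $y=\tau(k)$ refer to the base problem.

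**Pair 1: a hidden change in concentration.** Take $\delta=s=0$. Set $b_j=\eta j^{1-r}$ for $M\le j\le2M$, and $b_j=0$ otherwise. Equation 5 holds, and the moments of order below $M$ agree. From the density in Proposition A.7,

$$\frac{\tilde\omega}\omega-1=2\sum_jb_j\asymp m^{2-r},\qquad\tilde S(y)-S(y)=2\sum_jb_j\,\mathbb E[\Psi(G)\cos j\Theta].$$

The first identity proves the lower bound for $\omega$. To use the second, recall Jacobi's formula for a smooth function $f$:

$$\mathbb E[f(\cos\Theta)\cos j\Theta]=\frac{\mathbb E[f^{(j)}(\cos\Theta)\sin^{2j}\Theta]}{(2j-1)!!}.$$

Suppose $k\ge n$, so that $y^2/M\to\infty$. Put $t=y/\sigma^2$ and $z=(y-x)/\sigma$ for $|x|\le K$. The zeros of the monic Hermite polynomial $\mathrm{He}_{j-1}$ are symmetric and lie in $[-2\sqrt j,2\sqrt j]$. For $M\le j\le2M$, this fact and (N) give

$$\Psi^{(j)}(x)=\sigma^{-j}\mathrm{He}_{j-1}(z)\phi(z)\ge(z/\sigma)^j(1-4j/z^2)^{j/2}\Psi(x)\ge c\,e^{-CM^2/y^2}t^j\Psi(x).$$

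Also $\Psi(x)\asymp\Psi(0)e^{tx}$ for $|x|\le K$. Apply Jacobi's formula to $\Psi$, conditionally on the other coordinates, and then apply it in reverse to $e^{tx}$. The other coordinates cancel in the ratio, leaving

$$\frac{\mathbb E[\Psi(G)\cos j\Theta]}{S(y)}\ge c\,e^{-CM^2/y^2}\frac{I_j(t)}{I_0(t)},$$

where $I_j(t)=\mathbb E[e^{t\cos\Theta}\cos j\Theta]$ is the modified Bessel function. The standard relations $I_{l-1}-I_{l+1}=(2l/t)I_l$ and $0<I_{l+1}\le I_l$ give $I_j/I_0\ge(1+2j/t)^{-j}$. Since $\tilde S/S\le3/2$, Proposition A.1 yields

$$|\tau(k)-\tilde\tau(k)|\ge\frac cy\,M^{1-r}e^{-CM^2/y^2}\sum_{j=M}^{2M}(1+2j/t)^{-j}.\tag{6}$$

In regime (b), $t=M^{v/2+o(1)}$ and $M^2/y^2=o(M)$. The term $j=M$ alone gives $n^{-(1-v/2)+o(1)}$.

When $\log k\ge m^2$, the right side of Equation 6 is at least $c\,m^{2-r}y^{-1}e^{-Cm^2/y}$. This proves (c). It also proves both versions of (d) when $m^4\le\log k\le C_2m^4$, for any fixed $C_2$.

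**Pairs 2 and 3: hidden changes in the optimum and the noise.** Put $\rho=\eta M^{2-r}$, and take

$$\text{Pair 2: }\ \delta=\rho M^{-2},\ s=0;\qquad\qquad\text{Pair 3: }\ \delta=0,\ s^2=\rho M^{-4}.$$

In both cases, $\xi=sZ-\delta$ satisfies $|\mathbb E\xi^l|/l!\le\rho M^{-2l}$ for all $l\ge1$. For $j\ge1$, define

$$b_j=\chi_j\,\mathbb E\mathcal T_j(\cos\Theta+\xi),\qquad\chi_j=\min\{1,(2-j/M)_+\}.$$

Provided Equation 5 holds, $\delta+\cos\vartheta(\Theta)$ and $\cos\Theta+sZ$ then share their first $M$ moments. So do $\tilde G$ and $G+sZ$.

To verify Equation 5, let $A_l(j)=\mathbb E\mathcal T_j^{(l)}(\cos\Theta)$. Taylor's formula gives

$$b_j=\sum_{l\ge1}\frac{\mathbb E\xi^l}{l!}\,\chi_jA_l(j).$$

Differentiate the identity $\sum_{j\ge1}\mathcal T_j(x)z^j/j=-\frac12\log(1-2xz+z^2)$ a total of $l$ times in $x$. Set $x=\cos\Theta$ and apply Parseval's identity to $(1-ze^{\mathrm i\Theta})^{-l}$. The result is

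$$A_l(j)=j\,2^{l-1}(l-1)!\binom{(j+l)/2-1}{l-1}^2$$

when $j-l$ is even and nonnegative, and $A_l(j)=0$ otherwise. Thus $0\le A_l(j)\le8^lM^{2l-1}/(l-1)!$ for $j\le2M$. Summing over $l$ gives $|b_j|\le C\rho/M$, and hence $\sum_jj^{r-2}|b_j|\le C\eta$.

Along each parity class of $j$, the sequence $j^{r-1}A_l(j)$ is nondecreasing, while $\chi_j$ decreases from 1 to 0. Their product therefore has total variation at most $2\max_{j\le2M}j^{r-1}A_l(j)$ along that class. Summing over $l$ gives

$$\sum_j|b_j^*-b_{j-2}^*|\le C\rho M^{r-2}=C\eta.$$

So Equation 5 holds for small $\eta$, and Proposition A.8 applies. As $\delta\asymp m^{-r}$ in Pair 2 and $s^2\asymp m^{-r-2}$ in Pair 3, this completes Corollary 4.

It remains to separate the tails. Let $S_\sigma$ be the survival function of $G+\sigma Z$. Since $\sum_j|b_j|\le C\rho$, the density in Proposition A.7 gives

$$\tilde S(y)=(1+O(\rho))\,S_\sigma(y-\delta).$$

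In Pair 2, $S=S_\sigma$. The hazard bound gives $\log\big(S_\sigma(y-\delta)/S(y)\big)\ge cy\delta=c\rho y/M^2$.

In Pair 3, $S=S_{\sqrt{\sigma^2+s^2}}$. By (N), $\partial_\sigma\log\bar\Phi(u/\sigma)\ge u^2/\sigma^3$ for $u>0$. Hence $\log\big(S(y)/S_\sigma(y)\big)\ge cy^2s^2=c\rho y^2/M^4$.

If $\log k\ge C_2m^4$ with $C_2$ large, these gaps dominate the $O(\rho)$ term. Therefore

$$\Big|\log\frac{\tilde S(y)}{S(y)}\Big|\ \ge\ \begin{cases}c\,m^{-r}\sqrt{\log k}&\text{in Pair 2,}\\ c\,m^{-r-2}\log k&\text{in Pair 3.}\end{cases}\tag{7}$$

The two problems in Pair 2 share their noise level, so that pair applies when $\sigma$ is known. With Proposition A.1, Equation 7 completes regime (d).

Now suppose $\log k$ is not $o(m^{r+2})$, or is not $o(m^{2r})$ when $\sigma$ is known. Both exponents exceed 4. Along a subsequence, Equation 7 thus applies and keeps $\tilde S(y)/S(y)$ away from 1. Since $F(y)^k=1/2$ and $kS(y)\to\log2$, the value $\tilde F(y)^k$ stays away from $1/2$. By Le Cam's inequality, $k$ is not forecastable. $\square$

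Finally, these pairs prove the optimality claim for the band in §3. If two samples are at total variation distance $t$, any band valid over the class contains both values of $\tau(k)$ with probability at least $1-2\alpha-t$. In Pairs 1–3, $t\to0$. In regime (a), shrinking the shift by a constant factor depending on $\alpha$ makes $t<1-2\alpha$.
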